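# Exact Weight-Balancing and Average Consensus Over Digraphs by Finite Automata With One-Bit Broadcasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weight-balancing and average consensus on fixed, strongly connected digraphs whose agents are anonymous deterministic finite automata. The agents are synchronous, start together, and broadcast one bit per iteration. An agent knows only its own in- and out-degree. It can tell its incoming links apart, but it cannot address an individual out-neighbor. Its memory is a constant number of bits per incident edge, whatever the size of the network. We prove that both problems can be solved exactly in a number of iterations polynomial in the number of agents. The outputs, written on write-only tapes, stabilize to positive integer balancing weights and, for initial values in a fixed finite set of integers, to the exact average. The proof builds a network-wide OR from periodic signals, encodes the symmetry classes of the network in a constant number of bits per edge, and solves sparse integer linear systems in polynomial time with a linear number of bits.

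## I. Introduction

Lee, Michelusi and Scutari [1], [2] showed that a digraph can be weight-balanced by agents that broadcast one bit at a time over simplex links, and used this to reach average consensus. Their scheme limits communication but not storage: each agent keeps a balance of unbounded precision and follows a step-size schedule that needs an unbounded counter. Convergence is asymptotic, and the bound in [1] on the wait between decreases of the imbalance is $N^{2N}$, where $N$ is the number of agents.

Can the agents be finite as well as their messages? Three difficulties arise. First, an agent that cannot count does not know how long to wait for news from the rest of the network. Second, a broadcast reaches all out-neighbors, so an agent cannot pass a token to just one of them. Third, under broadcasts, classes of indistinguishable agents can have exponentially different sizes. The average depends on these sizes, which solve a possibly ill-conditioned linear system.

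We show that all three difficulties can be overcome, deterministically and in polynomial time, in the communication model of [1].

### A. Related works

**Weight-balancing and quantized consensus.** The balancing algorithms of [1]–[4] and the digraph consensus algorithms of [1], [2], [5], [6] store real numbers, or integers whose range grows with the network. One-bit computation in anonymous dynamic networks is studied in [7], without a constant bound on memory.

**Networks of finite automata.** Hendrickx, Olshevsky and Tsitsiklis [8] compute the quantized average deterministically, with memory depending only on the degree. Their links are bidirectional and individually addressed. Czerner et al. [9] decide majority without addressing, on undirected graphs of bounded degree. Directed networks of automata with a distinguished root are treated in [10]. In [11], randomized automata with a distinguished node simulate a Turing tape. The finite-state algorithms of [12] use memory polynomial in $N$.

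**Anonymous digraphs.** What anonymous agents can learn is described by a quotient of the network, its minimum base [13]. With broadcasts, averaging needs extra knowledge such as the out-degree [14]. Charron-Bost and Lambein-Monette [15] showed that out-degrees determine the relative class sizes through a linear system, which we also use. Their agents store entire views of the network.

To our knowledge, neither problem had been solved by deterministic broadcasting agents with memory independent of $N$ on general digraphs, even with unlimited time.

### B. Summary of the main contribution

Under the model in Assumption II.1, Theorem III.1 gives exact weight-balancing, and Theorem IV.1 gives exact average consensus for inputs in $\{0,\dots,K\}$. Both take polynomial time. The proof has three steps.

1. The agents emulate a network-wide OR. Long waiting times are stored in the periods of signals. We show that a failure of the emulation always leaves behind a long chain of pointers, and this chain is then used to generate a slower clock.
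2. The agents compute the minimum base without storing names for its classes. Each intermediate partition is compressed into a constant number of bits per edge, from which short local tests recover it. The classes then serve as the tape of a Turing machine.
3. That tape has only $O(n)$ bits, where $n$ is the size of the base. We solve the required linear systems within this space and in polynomial time. Low-memory solvers such as [16] use order $n\log n$ bits, which is too much here.

Section II gives the model. Section III treats weight-balancing and contains the three steps. Section IV treats consensus, and Section V concludes.

## II. Notation and Background

### A. Notation

Logarithms are to base 2. For a square matrix $\mathbf H$ and an index set $F$, $\mathbf H_F$ is the principal submatrix on $F$. A partition *separates* two elements if they lie in different blocks.

### B. Basic graph-related definitions

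Let $\mathcal G=(\mathcal V,\mathcal E)$ be a fixed, strongly connected digraph with $N\ge2$ agents and no self-loops. Agent $i$ has in-degree $d_i^-$ and out-degree $d_i^+$. The weight of edge $(j,i)$ is $a_{ij}$. The weights are *balanced* if $\sum_j a_{ij}=\sum_j a_{ji}$ for every $i$.

**Assumption II.1.** The agents start together and operate synchronously over reliable links. Agent $i$ is a deterministic finite automaton that depends only on $(d_i^-,d_i^+)$. At each iteration it broadcasts one bit, the same to all its out-neighbors, and receives one bit on each incoming link. The incoming links have an arbitrary fixed local numbering. The agent has output tapes, to which it can append symbols and which it can erase entirely, but which it cannot read.

Some such output device is needed, because no finite set of positive weights balances all digraphs of bounded degree. For example, glue a binary out-tree to a binary in-tree along their leaves, and add one edge returning to the first root. That edge must carry the sum of $\Omega(N)$ other weights.

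### C. Cells and set programs

Agent $i$ simulates a directed ring of $d_i^-+d_i^+$ *cells*. One cell is the *head*. The next $d_i^-$ cells are *listeners*, one for each incoming link.

A cell $v$ has two in-neighbors, written $v0$ and $v1$. The cell $v0$ is its ring predecessor. If $v$ is a listener, $v1$ is the head of the transmitting agent; otherwise $v1=v0$. For a binary word $w$, the cell $vw$ is obtained by applying the letters in order. The *label* of a cell says whether it is a head, a listener or neither. In the consensus problem, the label of a head also contains the agent's initial value.

The $N_c=2|\mathcal E|$ cells form a strongly connected digraph. Suppose every cell $v$ runs the same finite automaton, which reads the states of $v0$ and $v1$ at each step. The agents can simulate this with constant slowdown, by broadcasting the state of each head bit by bit. Agent $i$ then uses $O(d_i^-+d_i^+)$ bits. From now on, time is counted in steps of the cells.

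**Definition II.2 (Base).** Cells $u,v$ are *equivalent* if $uw$ and $vw$ have the same label for every word $w$. Let $n$ be the number of equivalence classes. The *base* is the table giving, for each class, its label and the classes of its two in-neighbors.

**Definition II.3 (Set program).** A *set program* is a finite program with finitely many variables, each holding a set of cells. An instruction can:

- form a Boolean combination of variables and of the sets of cells with a given label;
- form $\{v:vb\in X\}$, for a variable $X$ and $b\in\{0,1\}$;
- append a symbol to the tapes of the cells in $X$;
- branch according to whether $X$ is empty;
- halt.

Each cell can hold the program counter and its own membership bits. Only the emptiness test, which is a network-wide OR, is not local.

## III. Distributed Finite-State Weight-Balancing

**Theorem III.1.** *Under Assumption II.1, there is a protocol using $O(d_i^-+d_i^+)$ bits at agent $i$ with the following property. On every strongly connected digraph, after $N^{O(1)}$ iterations, the tapes of each agent $i$ permanently hold positive integers $a_{ij}\le 4^{|\mathcal E|}$, one for each incoming edge, and these weights are balanced.*

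The theorem follows from three propositions, proved in Sections III-B to III-D.

**Proposition III.2.** *For every set program there is a cell automaton with the following property. If the program halts after $R$ instructions, then after $(R+1)N_c^{O(1)}$ steps the tapes and membership bits are permanently those at the end of the program.*

**Proposition III.3.** *Suppose a deterministic Turing machine, given the base with its classes in any order, assigns a word to each class, using $O(n)$ bits of work space and $n^{O(1)}$ time. Then some set program writes on the tape of each cell the word of its class, and halts after $N_c^{O(1)}$ instructions.*

**Proposition III.4.** *Let $\mathbf Z$ be a nonsingular integer matrix, given as read-only input, whose entries have absolute values summing to at most $n$. Any entry of $\mathbf Z^{-1}$ can be computed exactly and deterministically, using $O(n)$ bits of work space and $n^{O(1)}$ time.*

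### A. Proof of Theorem III.1

Group the agents according to the classes of their heads, and number the groups $1,\dots,\nu$. All agents of group $\alpha$ have the same degrees $d_\alpha^\pm$ and the same number $c_{\alpha\beta}$ of in-neighbors in group $\beta$. These numbers can be read from the base. Two cells are equivalent exactly when they have the same ring position and equivalent heads. Hence $n=\sum_\alpha(d_\alpha^-+d_\alpha^+)$.

Let $\boldsymbol\Lambda=\operatorname{diag}(d_\alpha^+)-(c_{\alpha\beta})$, and let $z_\alpha$ be the size of group $\alpha$. Counting the edges that leave each group gives
$$\mathbf z^T\boldsymbol\Lambda=\mathbf 0.\tag{1}$$
For large $\rho$, the matrix $\rho\mathbf I-\boldsymbol\Lambda$ is nonnegative and irreducible, and by (1) its Perron root is $\rho$. By the Perron–Frobenius theorem [17, Ch. XIII], the adjugate of $\boldsymbol\Lambda$ is entrywise positive. Its entries are at most $\prod_\alpha(d_\alpha^-+d_\alpha^+)\le2^n$.

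Thus $\boldsymbol\Lambda$ has rank $\nu-1$. Its right and left kernels are spanned by positive integer vectors $\mathbf w$ and $\hat{\mathbf z}$, each with coprime entries of size at most $2^n$.

If $\nu=1$, both vectors equal 1. Otherwise, deleting the first row and column of $\boldsymbol\Lambda$ leaves a nonsingular matrix $\mathbf Z$. Proposition III.4 then computes any ratio $w_\alpha/w_1$ or $\hat z_\alpha/\hat z_1$. All denominators divide $\det\mathbf Z$, so their least common multiples, $w_1$ and $\hat z_1$, can be accumulated in $O(n)$ bits. Hence any entry of $\mathbf w$ or $\hat{\mathbf z}$ is computable with $O(n)$ bits in polynomial time.

By Propositions III.2 and III.3, every listener can write $w_\beta$, where $\beta$ is the group of the agent it listens to. An agent of group $\alpha$ then has in-flow $\sum_\beta c_{\alpha\beta}w_\beta$ and out-flow $d_\alpha^+w_\alpha$. These are equal because $\boldsymbol\Lambda\mathbf w=\mathbf 0$. Finally, $n\le N_c=2|\mathcal E|\le2N^2$. ∎

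### B. Step 1: A network-wide OR

**Wires.** A *wire* is a part of a cell's state, consisting of three binary *tracks* and a *break* signal. It has *value* $h$ on a time interval if, for $q=1,2,3$, track $q$ ticks exactly at the times in one residue class modulo $3^{qh}$. A wire is *clean* before its first break and *spoiled* from then on.

A wire may *copy* another wire, its *feeder*, with a delay of one step. It may instead *divide* its feeder, passing on every $3^q$-th tick of track $q$; this adds one to the value. In both cases it passes on breaks.

Each cell has a wire called its *clock*. The cell's *level* is the value that this clock has while clean; the level is never stored as a number. Initially, every cell generates a clock of value $m_0$ internally, where $m_0$ is a constant fixed below.

At each level a cell may also create two wires called *rulers*. A ruler is either a *root*, of value 0, or the *child* of a clean ruler created at the same level by an in-neighbor. A child divides its feeder while clean, and copies it once spoiled. Algorithm 2 will say when rulers are created. The next two lemmas do not depend on that choice.

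**Comparing periods.** For tracks $X,Y$, the test $X\preceq Y$ succeeds when $X$ ticks twice in $(k_1,k_3]$, where $k_1<k_2<k_3$ are consecutive ticks of $Y$. The test restarts at each break on either wire, and whenever either cell changes level. It needs constant memory.

When the periods are powers of 3, success implies that the period of $X$ is at most that of $Y$. Conversely, in that case the test succeeds within three uninterrupted periods of $Y$. Testing in both directions verifies equality.

A cell *recognizes* an in-neighbor once both clocks are clean and it has verified that their first tracks have equal periods. Recognition lasts until either cell changes level.

> **Algorithm 1: Levels.** Cell $v$ *enters* a new level, with a new clean clock, by the first of these rules that applies.
>
> **(E.1)** Its clock copies the clock of an in-neighbor $u$, and $u$ has just entered a new level. The new clock copies the new clock of $u$.
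>
> **(E.2)** The test $X\preceq Y$ succeeds, where $Y$ is track 1 of the clean clock of an in-neighbor $u$. Here $X$ is track 2 of $v$'s clock if that clock is clean, and track 1 otherwise. The new clock copies the clock of $u$.
>
> **(E.3)** Its clock is clean, and it verifies that track 2 of this clock has the same period as track 1 of one of its clean rulers of the current level. The new clock copies that ruler.
>
> On entering, $v$ announces the entry, keeps the rulers of the level it is leaving, and deletes any older rulers. A ruler whose feeder is deleted or replaced emits a break, and takes the new clock of the same in-neighbor as its feeder.

A cell thus holds at most five wires. Give *rank* $m$ to a clock of level $m$, and rank $2m$ to a ruler created at level $m$.

**Lemma III.5.** *All levels have the form $2^jm_0$, and every entry raises the level. On any break-free interval, a spoiled wire of rank $\rho$ has a value that is at least $2\rho$ and equals a level already reached by some cell.*

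*Proof.* We use induction on time.

A clock never changes its feeder. So the feeder of a spoiled clock is spoiled, and it has the same rank. Now consider a spoiled ruler created at level $m$. Its feeder is either its spoiled parent, or the clock of a cell that has entered two levels since level $m$. Such a clock has level at least $4m$.

Hence the feeder of a spoiled wire of rank $\rho$ is either a spoiled wire of rank at least $\rho$, or a clean clock of level at least $2\rho$. On a break-free interval the wire copies one feeder, which is itself break-free one step earlier. This proves the claim about spoiled wires.

Let $v$ have level $m$. In (E.1), $u$ had level $m$ and has raised it. In (E.2), the period of $X$ is at least $3^{2m}$ in both cases, so $u$ has level at least $2m$. In (E.3), the ruler has value $2m$. ∎

Fix a level $m$ that some cell reaches. The *capped execution* is the one in which (E.3) is disabled at level $m$. It agrees with the true execution until some cell first enters level $2m$. Lemmas III.6–III.9 concern the capped execution. Put
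$$\sigma=4^m,\qquad W=9^m,\qquad T=27^m.$$
We choose $m_0$ so large that, for all $m\ge m_0$, the next lemma holds and
$$(2^m+1)\sigma<W,\qquad 12mW<T.\tag{2}$$

**Lemma III.6.** *Wires of level $m$ are never spoiled. If $u$ enters level $m$ at time $\tau$, then every out-neighbor $v$ of $u$ enters level $m$ and recognizes $u$ before time $\tau+\sigma$.*

*Proof.* The first break on a wire of rank at least $m$ would come from deleting a ruler of level at least $m/2$. That requires a cell of level at least $2m$, and there is none.

Let $J\le\log m$ be the number of levels. Let $b(\mu)$ be the largest number of breaks on one clock of level at least $\mu$, so that $b(m)=0$. Clocks of level $m_0$ have no breaks. A clock of level $\mu>m_0$ repeats, through a chain of clocks, a ruler that lies $\mu$ links from a root. Each of these links adds at most $J(1+b(2\mu))$ breaks, since the child can be attached to at most $J$ successive clocks, all of level at least $2\mu$. Therefore
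$$b(\mu)\le mJ\,(1+b(2\mu)).$$
So $v$ undergoes only $2^{O(\log^2m)}$ entries and clock breaks in total.

While $v$ is below level $m$, its track $X$ in (E.2) has period at most $3^m$ between breaks, by Lemma III.5. So after time $\tau$, it cannot spend more than $3^{m+1}+2$ steps without an entry or a break. Once $v$ is at level $m$, recognition takes at most as long. The total delay is $3^m2^{O(\log^2m)}$, which is less than $4^m$ for large $m_0$. ∎

The cells try to run the set program afresh at each level, one instruction per *round*. A cell's *bit* is its membership in the set being tested, or 0 if the instruction is not a test. Its *age* is the number of ticks on track 3 of its clock since it last fired, counted up to 33.

> **Algorithm 2: Rounds.** On entering a level, a cell erases its tape, resets the program, clears its alarm and its two pointers, and *fires round 0*.
>
> **(S.1)** After firing round $r-1$, the cell is *triggered* as soon as one of the following happens.
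> - A recognized in-neighbor has fired round $r$. The cell copies that neighbor's *result* and sets its *wave pointer* to it.
> - Failing that, its program has not halted, and its age reaches 20 with bit 1, or 30 with bit 0. The cell is then *self-triggered*: its result is its bit, and its wave pointer is cleared.
>
> **(S.2)** *Window test.* A triggered cell checks that its age is within 2 of 20 for result 1, or within 2 of 30 for result 0. If so, it fires round $r$ and executes the instruction, using the result as the OR. Otherwise it raises an alarm of round $r$.
>
> **(S.3)** *Lag test.* At the second tick of track 2 after firing round $r\ge0$, the cell checks that both in-neighbors are recognized and have fired round $r$. If not, it raises an alarm of round $r$.
>
> **(S.4)** A cell is *alarmed* once it raises an alarm. An unalarmed cell that sees an alarmed recognized in-neighbor becomes alarmed and sets its *alarm pointer* to it; this rule has priority. An alarmed cell stops (S.1)–(S.3) and creates one ruler for each of its two pointers. If the pointer is clear, the ruler is a root. Otherwise it is a child of the corresponding ruler of the cell pointed to, created once that ruler exists, provided it is clean and that cell is still recognized.

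Let $\tau_v^r$ be the time at which $v$ fires round $r$ at level $m$. We record four facts.

- **(F1)** The duration $\tau_v^r-\tau_v^{r-1}$ lies in $(17T,23T)$ for result 1, and exceeds $27T$ for result 0. A cell that is neither halted nor alarmed is triggered within $30T$ steps of firing.
- **(F2)** Let $u$ be an in-neighbor of $v$. Within $\sigma$ steps after $u$ fires round $r$, $v$ has fired round $r$ or is alarmed. Within $\sigma$ steps after $u$ is alarmed, so is $v$.
- **(F3)** No cell is triggered within $16T$ steps of its last firing.
- **(F4)** The lag test takes place in $(\tau_v^r+W,\tau_v^r+2W]$. If it is passed, both in-neighbors $u$ satisfy $|\tau_u^r-\tau_v^r|\le2W$.

Fact (F1) is immediate. Fact (F2) follows from Lemma III.6 and (F1), by induction on $r$. Facts (F3) and (F4) follow from these two.

If an unalarmed cell last fired round $r-1$, its recognized in-neighbors last fired round $r-2$, $r-1$ or $r$. When it is triggered, both have fired round $r-1$. It therefore suffices to store round numbers modulo 3, together with the last two program states.

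**Lemma III.7.** *Suppose the first $r-1$ instructions have been executed correctly. If all cells fire rounds $r-1$ and $r$ and pass both lag tests, then instruction $r$ is executed correctly.*

*Proof.* By (F4), the durations of round $r$ at adjacent cells differ by at most $4W$. By (F1), their results agree. So all results agree. The first cell to fire was self-triggered, so the common result is some cell's bit. A cell with bit 1 is triggered by age 20, so it can fire only with result 1. Thus the result is the OR of the bits. ∎

The next lemma is the main point of this step: any failure supplies the means to reach the next level.

**Lemma III.8.** *If an alarm is raised, then all cells become alarmed, and either the final alarm pointers or the final wave pointers contain a chain of $2m$ links ending at a clear pointer.*

*Proof.* By (F2), every cell $v$ becomes alarmed, say at time $\eta_v$. The alarm pointers form a forest whose roots are the cells that raised alarms. Assume that its depth is less than $2m$. Let $r$ be the smallest round of any raised alarm.

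*(i) If $r\ge1$, every cell fires round $r-1$ and passes that lag test.*

Let $o$ be the root of $v$. By (F3), $\eta_o\ge\tau_o^{r-1}+16T$. No cell on the path from $o$ to $v$ is alarmed before $\eta_o$. By (F2), these cells all fire round $r-1$ by time $\tau_o^{r-1}+2m\sigma$. They therefore perform the lag test, and they pass it by the minimality of $r$.

By Lemma III.7, the first $r-1$ instructions are executed correctly. No cell has halted at that point, since otherwise all would have, and none would be triggered again.

*(ii) Every root raised an alarm of round $r$, and no cell is triggered for round $r+1$.*

Put $\theta_v=\tau_v^{\max(r-1,0)}$ and $g_v=\eta_v-\theta_v\ge0$. If $u$ is an in-neighbor of $v$, then
$$\theta_v\le\theta_u+\sigma,\qquad g_v\le g_u+3W.\tag{3}$$
The first inequality is (F2). The second follows from (F2) and (F4) if $v$ passed the lag test following $\theta_v$; otherwise $g_v\le2W$. For a cell $v$ with root $o$, we also have $\eta_v\ge\eta_o$. Hence
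$$g_o-2m\sigma\le g_v\le g_o+6mW,$$
and $|g_v-g_o|<T/2$ by (2).

Let $G=T$ if $r=0$, and $G=31T$ otherwise. A root of round $r$ has $g_o\le G$. By (F1) and (F3), a cell triggered for round $r+1$ has $g_v\ge G+2T$, and this covers every root of a later round. So every cell satisfies either $g_v<G+T/2$ or $g_v>G+3T/2$.

The first set of cells is nonempty, and by (3) no edge leaves it. By strong connectivity it contains every cell. This proves (ii).

*(iii) Some root failed the window test.*

Otherwise all roots failed the lag test of round $r$. Choose a root $x$ with $\tau_x^r$ largest. Let $u$ be either in-neighbor of $x$, and let $o$ be the root of $u$. Since $\eta_o>\tau_o^r+W$, applying (F2) along the path from $o$ shows that $u$ fires round $r$ by time
$$\tau_o^r+2m\sigma\le\tau_x^r+2m\sigma.$$
At most $\sigma$ steps later, $x$ has recognized $u$. By (2), $x$ passes its lag test, a contradiction.

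*(iv) The wave pointers contain a long chain.*

Let $v$ fail the window test of round $r$. By (ii), the wave pointers of round $r$ are never overwritten. They lead from $v$ to a self-triggered cell $s$ with the same result, and the trigger time changes by one step per link.

Suppose this chain has fewer than $2m$ links. By (i) and (F4), the delays from firing round $r-1$ to being triggered, at $s$ and at $v$, differ by at most $2m(1+2W)<T$. Their ages when triggered then differ by at most 2. So $v$ passes the window test, a contradiction. ∎

**Lemma III.9.** *If $2^m\ge N_c$, no alarm is raised.*

*Proof.* Consider the first alarm. Until it is raised, (F2) forces every cell to fire a round within $N_c\sigma$ steps of the first cell that fires it. Since $(N_c+1)\sigma<W$, the alarm does not come from a lag test.

The trigger of any cell traces back to a self-triggered cell through fewer than $N_c$ links. Their delays, as in (iv) above, differ by at most $N_c(1+\sigma)<T$. So the alarm does not come from a window test either. ∎

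*Proof of Proposition III.2.* Rulers are created only after an alarm. By Lemma III.9, no level exceeds $\max(m_0,2\log N_c)$. Hence $T=O(N_c^{10})$ at every level.

Consider a level $m$ that is reached, and its capped execution. All cells enter it within $N_c\sigma$ steps of the first entry. If no alarm has been raised after a further $31(R+1)T$ steps, then Lemma III.7 and (F1) show that all cells have run the program correctly and halted. No alarm can follow, and the true execution stays at this level.

Otherwise all cells are alarmed within $N_c\sigma$ more steps. By Lemma III.8, a ruler of value $2m$ appears within $N_c$ further steps, and the test in (E.3) succeeds in $O(W)$ steps. By then the true execution has reached level $2m$. Summing over the levels gives the bound. ∎

### C. Step 2: Computing the base

We refine a partition of the cells, as in Moore's minimization of automata [18]. The difficulty is that a cell cannot store the name of its block.

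**A short tape.** For a nonempty set $S$, let
$$B_j(S)=\{v:vw\in S\text{ for some }|w|\le j\}.$$
A set program computes $B_{j+1}$ from $B_j$ in a constant number of instructions. It recovers $B_{j-1}$ from $B_j$ by growing the sets again from $S$.

If $B_0,\dots,B_\ell$ are distinct, their successive differences and $B_0$ serve as the $\ell+1$ squares of a tape. The symbols are stored in a constant number of set variables. The program can thus perform any computation that uses $O(\ell+1)$ bits, at a cost of $O(\ell+1)$ instructions per step.

**Implicit partitions.** Given a set $\xi$, the *color* of a cell is its label together with its membership in $\xi$. Let $\Pi(\xi,h)$ be the partition in which $u,v$ share a block when $uw$ and $vw$ have the same color for all $|w|\le h$.

For $h=O(\ell+1)$, the program can enumerate the pairs $(w,c)$ with $|w|\le h$ on its short tape, and form each set $\{v:vw\text{ has color }c\}$. Given a nonempty set $X$, it intersects $X$ with these sets in turn, skipping any that would leave it empty. What remains is the intersection of $X$ with one block of $\Pi(\xi,h)$.

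By repeatedly removing such blocks, the program can list them in a fixed order, count them up to $2^{\ell+1}$, and select one by its index. It can also test whether one such partition refines another. Each of these operations takes $2^{O(\ell+1)}N_c$ instructions.

> **Algorithm 3: Refinement.** Start with $S$ the set of all cells, $\ell=0$ and $\xi=\emptyset$. Throughout, $t=2\ell+1$.
>
> **(S.1)** If $\Pi(\xi,2t+1)$ has at least $2^{\ell+1}$ blocks, find a block $S'$ for which $B_\ell(S')$ misses some cell. Set $S\leftarrow S'$, $\ell\leftarrow\ell+1$ and $\xi\leftarrow\emptyset$, and repeat (S.1).
>
> **(S.2)** Let $\Pi^+=\Pi(\xi,t+1)$. If $\Pi^+=\Pi(\xi,t)$, stop.
>
> **(S.3)** Number the blocks of $\Pi^+$ from 0. For $x,y\in\mathrm{GF}(2^{3\ell+3})$, let $\xi_{x,y}$ be the union of the blocks $i$ with $\langle x^i,y\rangle=1$. Find $x,y$ such that $\Pi(\xi_{x,y},t)$ refines $\Pi^+$. Set $\xi\leftarrow\xi_{x,y}$ and go to (S.1).

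Here $\langle\cdot,\cdot\rangle$ is the inner product of coordinate vectors modulo 2. This is the small-bias family of [19]. The field arithmetic fits on the short tape.

The block in (S.1) exists, because for any $v$ there are fewer than $2^{\ell+1}$ cells $vw$ with $|w|\le\ell$. By strong connectivity, $B_0(S'),\dots,B_{\ell+1}(S')$ are then distinct, so the tape gains a square.

Call a partition *derivable* if it is the last member of a sequence of successive refinements $\Pi_0,\Pi_1,\dots$ with two properties:

- $\Pi_0$ is the partition by labels;
- if $\Pi_{j+1}$ separates $u,v$ and $\Pi_j$ does not, then $\Pi_j$ separates $ub,vb$ for some letter $b$.

A derivable partition never separates equivalent cells. If $\Pi(\xi,h)$ is derivable, so is $\Pi(\xi,h+1)$. In particular, every $\Pi(\emptyset,h)$ is derivable.

**Lemma III.10.** *Suppose $\Pi(\xi,t)$ is derivable on arrival at (S.3). Then the search succeeds, and the new partition $\Pi(\xi_{x,y},t)$ is derivable.*

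*Proof.* Fix a sequence $(\Pi_j)$ deriving $\Pi^+$. The *index* of a pair separated by $\Pi^+$ is the least $j$ such that $\Pi_j$ separates it.

Start with such a pair $u,v$, and repeatedly apply a letter that lowers the index. If index 0 is reached within $t$ letters, then $\Pi(\xi_{x,y},t)$ separates $u,v$ for all $x,y$.

Otherwise we obtain pairs $(u_i,v_i)=(uw_i,vw_i)$, with $|w_i|=i$ for $0\le i\le t$, whose indices strictly decrease. Give each block of $\Pi^+$ a variable over $\mathrm{GF}(2)$. Let $f_i$ be the sum of the variables of the blocks containing $u_i$ and $v_i$.

These $t+1$ linear forms are independent. Indeed, in any nonempty subfamily, take the form $f_i$ whose pair has the smallest index $j$. Set the variables to 1 exactly on the $\Pi_j$-block of $u_i$. Then $f_i=1$. The other forms of the subfamily vanish, because $\Pi_j$ does not separate their pairs.

Choose $x,y$ uniformly at random. A nonzero linear form evaluates to $\langle p(x),y\rangle$, where $p$ is a nonzero polynomial of degree less than $2^{\ell+1}$. Therefore
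$$\mathbb E\,(-1)^{\langle p(x),y\rangle}=\Pr[p(x)=0]\le2^{-2\ell-2}.$$
Expanding $\prod_i\frac12\big(1+(-1)^{f_i}\big)$ shows that all the $f_i$ vanish with probability at most
$$2^{-t-1}+2^{-2\ell-2}=2^{-2\ell-1}.$$
If some $f_i$ does not vanish, then $\Pi(\xi_{x,y},t)$ separates $u,v$.

Whether it separates them depends only on $x,y$ and on the blocks of $u,v$ in $\Pi(\xi,2t+1)$. By (S.1), there are fewer than $2^{2\ell+1}$ unordered pairs of such blocks. A union bound gives a successful pair $x,y$.

For any successful pair, extend $(\Pi_j)$ by the common refinements of $\Pi^+$ and $\Pi(\xi_{x,y},h)$, for $h=0,\dots,t$. The first of these is $\Pi^+$, and the last is $\Pi(\xi_{x,y},t)$. Each step has the required property. ∎

*Proof of Proposition III.3.* By Lemma III.10, the partitions examined in (S.1) and (S.2) are derivable, so they have at most $n$ blocks. Hence $2^\ell\le n$ throughout. For fixed $\ell$, each pass through (S.3) increases the number of blocks of $\Pi(\xi,t)$. So Algorithm 3 stops after $N_c^{O(1)}$ instructions.

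When it stops, cells in one block have the same label, and for each letter $b$ their $b$-neighbors lie in one block. They are therefore equivalent. Since the partition is derivable, its blocks are exactly the $n$ equivalence classes.

Moreover $n<2^{\ell+1}$, so class indices fit on the short tape. The program can select any class, read its entry in the base, and store a constant number of bits in it. Using the classes as $n$ tape squares, it simulates the Turing machine with polynomial overhead. ∎

### D. Step 3: Sparse linear systems in $O(n)$ bits

We now prove Proposition III.4. Call a computation *efficient* if it uses $O(n)$ bits and $n^{O(1)}$ time. Efficient routines can be nested to any constant depth. We may assume that $n$ is large.

We use rational reconstruction [20]. A fraction with numerator and denominator at most $U$ in absolute value is determined by an approximation with error below $1/(2U^2)$. It is also determined by its residue modulo an integer larger than $2U^2$ and coprime to its denominator. For numbers of $O(n)$ bits, Euclid's algorithm recovers it efficiently.

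**Reduction.** Split each entry of $\mathbf Z$ into terms $\pm1$. Introduce a chain of copies for each unknown and a chain of partial sums for each equation. This gives a nonsingular integer matrix $\tilde{\mathbf Z}$ of order $O(n)$, with absolute row and column sums at most 3, whose inverse contains $\mathbf Z^{-1}$.

Put $\mathbf H=\tilde{\mathbf Z}^T\tilde{\mathbf Z}$, so that $\tilde{\mathbf Z}^{-1}=\mathbf H^{-1}\tilde{\mathbf Z}^T$. It therefore suffices to invert a positive definite integer matrix $\mathbf H$ with absolute row sums at most 9. Write $n$ for its order, and let $\lambda=\lceil\log n\rceil$.

The plan is to invert a large, well-conditioned submatrix numerically, and then to restore the missing columns by modular arithmetic.

**Lemma III.11.** *For any stored set $F$ and any $j\le\lambda^{O(1)}$, the entries of $\mathbf H_F^j$ are efficiently computable.*

*Proof.* We use the short-path recursion of Barnes et al. [21]. Split $F$ into $\kappa=j\lambda$ groups of size at most $\lceil n/\kappa\rceil$. The recursive task is to apply $\mathbf H_F^j$ to a vector supported on one group, and return the part supported on another. To do so, split $j$ into two nearly equal parts and sum over the $\kappa$ intermediate groups.

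We start from a unit vector, so all entries have $O(j)$ bits. The recursion has depth $O(\log\lambda)$, and each call stores $O(n/\lambda)$ bits. There are $(2\kappa)^{O(\log\lambda)}=n^{o(1)}$ calls. ∎

**Lemma III.12.** *One can efficiently find a set $F$, omitting $O(n/\log\lambda)$ indices, such that all eigenvalues of $\mathbf H_F$ exceed $\lambda^{-5}$. The entries of $\mathbf H_F^{-1}$ are then efficiently computable exactly.*

*Proof.* Let $\mathbf Q=(\mathbf I+\lambda^5\mathbf H_F)^{-1}$ and $\Phi=\operatorname{tr}\mathbf Q^\lambda$. A Neumann series of length $\lambda^{O(1)}$ and Lemma III.11 give the entries of $\mathbf Q$, and $\Phi$, within $n^{-10}$. Start with $F$ the set of all indices.

*First phase.* Remove an index $i$ whenever the computed value of $Q_{ii}$ exceeds $2\lambda^{-4}$. Each removal multiplies $\det(\mathbf H_F+\lambda^{-5}\mathbf I)$ by $\lambda^5Q_{ii}>\lambda$. This determinant is initially at least $\det\mathbf H\ge1$, and it never exceeds $10^n$. So there are $O(n/\log\lambda)$ removals. Afterwards, $\operatorname{tr}\mathbf Q\le3n\lambda^{-4}$.

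*Second phase.* We use a greedy trace argument, in the spirit of [22]. Remove $\lceil n/\lambda\rceil$ more indices, each chosen to minimize the computed new value of $\Phi$.

Removing $i$ replaces $\mathbf Q$, up to a zero row and column, by $\mathbf Q^{1/2}\mathbf P\mathbf Q^{1/2}$. Here $\mathbf P$ projects onto the orthogonal complement of column $i$ of $\mathbf Q^{1/2}$. So $\operatorname{tr}\mathbf Q$ does not increase. By Jensen's inequality in an eigenbasis of $\mathbf{PQP}$, the new value of $\Phi$ is
$$\operatorname{tr}(\mathbf{PQP})^\lambda\le\operatorname{tr}(\mathbf P\mathbf Q^\lambda)=\Phi-\frac{(\mathbf Q^{\lambda+1})_{ii}}{Q_{ii}}.$$
As long as $\Phi\ge2^{-\lambda}$, the power mean inequality shows that the best removal lowers $\Phi$ by at least
$$\frac{\operatorname{tr}\mathbf Q^{\lambda+1}}{\operatorname{tr}\mathbf Q}\ge\frac{\Phi\,(\Phi/n)^{1/\lambda}}{3n\lambda^{-4}}\ge\frac{\lambda^4}{12n}\,\Phi.$$
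Despite the rounding error, the chosen removal achieves at least half of this. Initially $\Phi\le n$, and $ne^{-\lambda^3/24}<2^{-\lambda}$. So the phase ends with $\Phi<2^{-\lambda}$. Then $\|\mathbf Q\|<1/2$, which is the eigenvalue bound.

*Exact inversion.* We use iterative refinement with integer residuals, as in [23]. Let $\mathbf r^0$ be a unit vector. Given $\mathbf r^j$, a Neumann series and Lemma III.11 yield, one entry at a time, an integer vector $\mathbf y^j$ with $\|\mathbf y^j-\mathbf H_F^{-1}\mathbf r^j\|_\infty\le1$. Put
$$\mathbf r^{j+1}=2(\mathbf r^j-\mathbf H_F\mathbf y^j).$$
The residuals are integer vectors with entries at most 18 in absolute value, so each occupies $O(n)$ bits. The vector $\mathbf y^j$ is not stored; its entries are recomputed when needed. We have
$$\mathbf H_F^{-1}\mathbf r^0=\sum_{j<J}2^{-j}\mathbf y^j+2^{-J}\mathbf H_F^{-1}\mathbf r^J.$$
All minors of $\mathbf H$ are at most $9^n$ in absolute value. So $J=O(n)$ steps, followed by rational reconstruction, give any one entry. ∎

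Now let $\boldsymbol\Gamma=[\mathbf H\mid\mathbf I]$. A *basis* is a set $\mathcal B$ of $n$ of its columns for which the matrix $\boldsymbol\Gamma_{\mathcal B}$ they form is nonsingular. Always $|\det\boldsymbol\Gamma_{\mathcal B}|\le9^n$. The *distance* between two sets of $n$ columns is $|\mathcal B'\setminus\mathcal B|$.

Call a stored basis *solved* if the entries of $\boldsymbol\Gamma_{\mathcal B}^{-1}$ are efficiently computable. For a prime $q$, call it a *$q$-basis* if $q\nmid\det\boldsymbol\Gamma_{\mathcal B}$. Equivalently, $q$ divides no denominator in the inverse.

**Lemma III.13.** *Let $\mathcal B$ be solved.*

*(a) Every basis at distance $O(n/\lambda)$ from $\mathcal B$ is solved.*

*(b) Suppose $\mathcal B$ is a $q$-basis, with $q=O(\lambda)$. For any set of $n$ columns at distance $O(n/\log\lambda)$, one can efficiently decide whether it is a $q$-basis. If it is, it is solved.*

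*Proof.* Let $\mathcal B'$ be at distance $k$. Up to a known sign, the ratio $\det\boldsymbol\Gamma_{\mathcal B'}/\det\boldsymbol\Gamma_{\mathcal B}$ is the determinant of a $k\times k$ submatrix $\mathbf Y$ of $\boldsymbol\Gamma_{\mathcal B}^{-1}\boldsymbol\Gamma$. The entries of $\mathbf Y$ can be computed on demand.

Let $\mathbf Y_i$ be its leading $i\times i$ submatrix. Chistov's method [24] uses the following consequence of Cramer's rule:
$$\frac1{\det(\mathbf I-x\mathbf Y)}=\prod_{i=1}^k\sum_{j\ge0}(\mathbf Y_i^j)_{ii}\,x^j.$$
Working modulo $x^{k+1}$, it yields $\det\mathbf Y$ in polynomial time while storing $O(k)$ field elements. So whenever $\mathcal B$ is a $q$-basis, the ratio can be computed modulo $q$ with $O(n+k\log q)$ bits.

(a) Use the primes $q=O(n)$ for which $\mathcal B$ is a $q$-basis. By Chebyshev's bound, their product can be made larger than $2\cdot81^n$. Chinese remaindering and rational reconstruction give the ratio exactly. By Cramer's rule, every nonzero entry of $\boldsymbol\Gamma_{\mathcal B'}^{-1}$ is, up to sign, a quotient of two such ratios, at distance at most $k+1$.

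(b) Here $k\log q=O(n)$. So we can test whether $\mathcal B'$ is a $q$-basis and, if so, compute the entries of its inverse modulo $q$. We then apply Dixon's lifting [25]. Starting from a unit vector $\mathbf r^0$, put
$$\mathbf y^j=\boldsymbol\Gamma_{\mathcal B'}^{-1}\mathbf r^j\bmod q,\qquad \mathbf r^{j+1}=(\mathbf r^j-\boldsymbol\Gamma_{\mathcal B'}\mathbf y^j)/q.$$
The residuals have integer entries at most 10 in absolute value, and again $\mathbf y^j$ is not stored. The sum $\sum_{j<J}q^j\mathbf y^j$ is the solution modulo $q^J$. Rational reconstruction gives any one entry. ∎

*Proof of Proposition III.4.* Let $\mathcal B_*$ consist of the columns of $\mathbf H$. Let $\mathcal B_0$ consist of the columns of $\mathbf H$ indexed by $F$ and the columns of $\mathbf I$ not indexed by $F$. Its matrix is block triangular, with diagonal blocks $\mathbf H_F$ and $\mathbf I$. By Lemma III.12, $\mathcal B_0$ is solved and lies at distance $O(n/\log\lambda)$ from $\mathcal B_*$.

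The nonzero integer $\det\boldsymbol\Gamma_{\mathcal B_0}\det\mathbf H$ is at most $81^n$ in absolute value. For a suitable constant $C$, the product of the primes up to $C\lambda$ exceeds $81^\lambda$. So one of these primes, $q$, divides that integer at most $n/\lambda$ times. We try the primes in turn, abandoning any for which a distance bound below fails.

Start from $\mathcal B_0$. While the current basis is not a $q$-basis, its inverse has an entry whose denominator is divisible by $q$. By Cramer's rule, exchanging the corresponding column for a unit vector lowers the power of $q$ in the determinant. After at most $n/\lambda$ exchanges we reach a $q$-basis $\mathcal B_1$. Each basis on the way is solved directly from $\mathcal B_0$, by part (a).

Next, while possible, exchange a column outside $\mathcal B_*$ for a column of $\mathcal B_*$ so as to keep a $q$-basis. All these sets are at distance $O(n/\log\lambda)$ from $\mathcal B_1$, so part (b) applies directly from $\mathcal B_1$. We end with a solved basis $\mathcal B_2$.

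Since no exchange remains, every column of $\mathbf H$ lies, modulo $q$, in the span of $\mathcal B_2\cap\mathcal B_*$. Hence $q^{|\mathcal B_*\setminus\mathcal B_2|}$ divides $\det\mathbf H$, and so $|\mathcal B_*\setminus\mathcal B_2|\le n/\lambda$. By part (a), $\mathcal B_*$ is solved. Only the routines for $\mathcal B_0$, $\mathcal B_1$, $\mathcal B_2$ and $\mathcal B_*$ are nested, so the whole computation is efficient. ∎

## IV. Distributed Finite-State Average Consensus

Fix an integer $K$. Let agent $i$ hold $y_i\in\{0,\dots,K\}$, and put $\bar y=\frac1N\sum_iy_i$.

**Theorem IV.1.** *Under Assumption II.1, there is a protocol using $O(d_i^-+d_i^+)$ bits at agent $i$ such that, on every strongly connected digraph, the following hold permanently after $N^{O(1)}$ iterations:*

*(a) Exact consensus: every agent's tape holds $\bar y$ as a reduced fraction.*

*(b) Quantized consensus: every agent's finite state contains $\lfloor\bar y\rfloor$ and $\lceil\bar y\rceil$. This part needs no tape.*

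*The implied constants may depend on $K$.*

*Proof.* Use the notation of Section III-A. The labels now include the initial values, so all agents of group $\alpha$ share one value $y_\alpha$. By (1), the vector of group sizes is a positive multiple of $\hat{\mathbf z}$. Therefore
$$\bar y=\frac{\sum_\alpha\hat z_\alpha y_\alpha}{\sum_\alpha\hat z_\alpha}.$$
Each $\hat z_\alpha$ is computable from the base with $O(n)$ bits in polynomial time, and both sums have $O(n)$ bits. The same bounds therefore hold for computing the reduced fraction and its two roundings.

By Proposition III.3, a set program writes the fraction at every head. The roundings take finitely many values, so the program can also leave them in its set variables. Proposition III.2 turns this program into the required protocol. ∎

## V. Conclusions

In the one-bit broadcast model of [1], exact weight-balancing and exact averaging of bounded integers need neither randomness nor memory that grows with the network. Deterministic finite automata solve both in polynomial time on every fixed, strongly connected digraph.

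The constants and exponents are large, and the protocol is not proposed as a practical replacement for that of [1]. The outputs stabilize without the agents knowing when, which is unavoidable without global information [8]. Real initial values are covered only after quantization to a precision fixed in advance. Finally, the construction uses the ability to tell incoming links apart. Whether the results hold when an agent observes only how many in-neighbors sent a 1 remains open.
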